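# A Sharp Sketch Size for Finite Termination of the Block Count Sketch Kaczmarz Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block count sketch Kaczmarz (BCSK) algorithm compresses a consistent system of full column rank $n$ to $d\ge n$ equations, and projects onto those whose squared residual is at least $\alpha$ times the largest. Its known guarantee is linear convergence at a rate set by the condition number, with $d$ of order $n^2$. For fixed $\alpha\in(0,1)$ and $d\to\infty$, we show that the critical sketch size is of order $n^{1/(1-\alpha)}\sqrt{\log n}$ on matrices with leverage scores at most $1/(d\log^6 d)$. Above this order, the first iterate is exact with high probability, whatever the singular values. Below it, there are such matrices on which any fixed number of iterations leaves the error essentially unchanged. If $n\le d^{1-\alpha-c}$ with fixed $c>0$, a randomized Hadamard transform removes the leverage assumption. Under further bounds on the stable rank and the leverage scores, we also find the limiting probability that the $K$th iterate is exact.

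**Keywords.** Kaczmarz, count sketch, greedy block selection, finite termination

## 1. Introduction

We study the consistent linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full column rank, and we denote its solution by $x_\star$. The Kaczmarz method [1] projects onto one equation at a time. Its block form uses a set $\tau_k$ of equations:

$$x_{k+1}=x_k+A_{\tau_k}^\dagger(b_{\tau_k}-A_{\tau_k}x_k).$$

In 2018, Bai and Wu [2] sampled among the rows with large residuals. In 2020, Niu and Zheng [3] projected onto all such rows at once, and Xiao, Yin and Zheng [4] later analysed an averaged version. Zhang and Li [5] applied greedy selection to a count sketch of (1) in 2021. Wang and Zhang [6] then introduced the BCSK algorithm. For a sketch with $d=(n^2+n)/(\delta\varepsilon^2)$ rows, their Theorem 4.2 gives the contraction factor

$$1-\frac{\alpha|\tau_k|}{m-|\tau_{k-1}|}\cdot\frac{(1-\varepsilon)^2\sigma_{\min}^2(A)}{(1+\varepsilon)^2\sigma_{\max}^2(A)}. \tag{2}$$

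Like the factors in [3–5], it tends to one as $A$ becomes ill-conditioned.

The sharper rates in [7, 8] discard the largest singular values, but they retain the smallest one and use blocks drawn independently of the residual. The framework of [9] allows finite termination as one alternative, without deciding when it occurs. Embedding results such as [10, 11] concern the whole sketch rather than the rows that a greedy rule selects.

In this paper, we replace (2) by exact termination. Let $\mu=\max_jA^{(j)}(A^TA)^{-1}(A^{(j)})^T$ be the largest leverage score, let $\rho=\|A\|_F^2/\|A\|_2^2$ be the stable rank, and put

$$N_K=\alpha^{-K/2}\left(\frac{d}{\sqrt{\pi\log d}}\right)^{1-\alpha^K}.$$

For fixed $\alpha\in(0,1)$ and $c>0$, with $n\le d\to\infty$, we prove the following.

- **Every matrix.** If $n\le d^{1-\alpha-c}$, then after a randomized Hadamard transform one iteration solves (1) with high probability (Corollary 3.2). For the value $\alpha=0.16$ used in [6], $d\ge n^{1.2}$ suffices.
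- **A sharp threshold.** If $\mu d\le(\log d)^{-6}$, the unmodified algorithm satisfies $\mathbb P(x_1=x_\star)=\exp(-(n/N_1)^{1/\alpha})+o(1)$ for every spectrum (Theorem 4.1). If $n/N_1\to\infty$, no fixed number of iterations suffices on this class (Theorem 5.1).
- **Smaller sketches.** If also $\rho\ge d^{1-\alpha^{K-1}+c}$, and $\mu d\le1/n$ when $K\ge3$, the analogous law holds for $x_K$ (Theorem 4.1). It does not involve $\sigma_{\min}(A)$.

Section 2 collects estimates for the rows of a count sketch. Section 3 treats the first iteration, and Section 4 proves the termination law. Section 5 gives the lower bound, and Section 6 concludes.

## 2. Preliminaries

**Definition 2.1** ([12]) Column $j$ of a count sketch $\mathbf S\in\mathbb R^{d\times m}$ has a single nonzero entry $\epsilon_j$, in row $h(j)$. The signs $\epsilon_j\in\{\pm1\}$ and the indices $h(j)\in[d]$ are uniform and mutually independent.

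Throughout, $L=\log d$ and $d\to\infty$, while $\alpha,c,K$ are fixed. The system and the start $x_0\ne x_\star$ may depend on $d$ but not on $\mathbf S$, and $n\le d$. *With high probability* means with probability tending to one. A quantity is *negligible* if it is $O(d^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $X\lesssim Y$ for $X\le L^{O(1)}Y$.

Put $e_k=x_k-x_\star$, $\Sigma=A^TA$, $\langle u,w\rangle_A=u^T\Sigma w$ and $\|u\|_A=\|Au\|_2$. By scaling, we assume $\|A\|_2=\|e_0\|_A=1$, so that $\operatorname{tr}\Sigma=\rho$. The rescaled rows of the sketch and their covariances given $h$ are

$$a_i=\sqrt d\sum_{h(j)=i}\epsilon_j(A^{(j)})^T,\qquad \Sigma_i=d\sum_{h(j)=i}(A^{(j)})^TA^{(j)}.$$

Given $h$, the $a_i$ are independent. Finally, $\varphi$ is the standard normal density and $\Psi(\theta)=2\int_\theta^\infty\varphi\le e^{-\theta^2/2}$.

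Besides the scalar inequalities of Hoeffding, Chernoff, Bernstein and Freedman, we use the following known results.

**Lemma 2.2**

(i) [13] Let $X$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, and let $0<x<1$. If $\mathbb EX\succeq aI$, then $\mathbb P(\lambda_{\min}(X)\le(1-x)a)\le ne^{-x^2a/(2R)}$. If $\mathbb EX=aI$, then $\mathbb P(\lambda_{\max}(X)\ge(1+x)a)\le ne^{-x^2a/(3R)}$.

(ii) [14] For a vector $\epsilon$ of independent signs and an absolute constant $c_0>0$,
$$\mathbb P(|\epsilon^TB\epsilon-\operatorname{tr}B|>x)\le2\exp\big(-c_0\min\{x^2/\|B\|_F^2,\ x/\|B\|_2\}\big).$$

(iii) [15] Let $Y=\sum Y_j$ be a sum of independent centred vectors in $\mathbb R^q$ with total covariance $I$, and let $Z$ be standard normal. Uniformly over convex Borel sets $C$, $|\mathbb P(Y\in C)-\mathbb P(Z\in C)|=O(q^{1/4}\sum\mathbb E\|Y_j\|_2^3)$.

(iv) [16, Lemma 3.3] Let $H$ be the orthogonal Walsh–Hadamard matrix of order $m$, and let $D$ be a diagonal matrix of independent signs. With probability at least $1-1/m$, all leverage scores of $HDA$ are at most $(2n+32\log m)/m$.

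The next lemma describes one row on the rare event that it is selected. Its proof uses Cramér's change of measure, and part (e) is Odlyzko's argument [17].

**Lemma 2.3** Suppose $\mu d\le L^{-6}$, and set $\delta=\max\{L\sqrt{\mu d},1/d\}\le L^{-2}$. Then w.o.p. $(1-\delta)\Sigma\preceq\Sigma_i\preceq(1+\delta)\Sigma$ for all $i$. Given such an $h$, the following hold uniformly for fixed $u,w,e,B,\theta$ with $\|e\|_A=1$, $\|B\|_2\le1$ and $1\le\theta\le2\sqrt L$. Here $E=\{|a_i^Te|\ge\theta\}$.

(a) W.o.p., $|a_i^Tu|\le L\|u\|_A$ and $|a_i^TBa_i-\operatorname{tr}(B\Sigma_i)|\le L^2\sqrt\rho$.

(b) $\mathbb P(E)=(1+O(1/L))\Psi(\theta)$.

(c) If $u\ne0$, then $\mathbb P(E\cap\{a_i^Tu=0\})=O(\Psi(\theta)/L)$.

(d) $|\mathbb E[(a_i^Tu)(a_i^Tw)1_E]|\lesssim\Psi(\theta)\big(|\langle u,w\rangle_A|+|\langle u,e\rangle_A|\,\|w\|_A+\delta\|u\|_A\|w\|_A\big)$.

(e) A fixed subspace of codimension $q$ contains $a_i$ with probability at most $2^{-q}$.

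**Proof.** The summands of $\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2}$ have norm at most $\mu d$, so Lemma 2.2(i) gives the first assertion. Part (a) follows from Hoeffding's inequality and Lemma 2.2(ii), because the quadratic form in the signs has spectral norm at most $2$ and Frobenius norm at most $2\sqrt\rho$.

For (e), since $\Sigma_i\succ0$, some $q$ summands of $a_i$ are linearly independent modulo the subspace. Given the other signs, at most one choice of their signs puts $a_i$ in the subspace.

For (b)–(d), take a basis $f_1,\dots,f_q$ of $\operatorname{span}(e,u,w)$, orthonormal for $\Sigma_i$, with $f_1$ a positive multiple of $e$. Then

$$Y=(a_i^Tf_1,\dots,a_i^Tf_q)^T=\sum_j\epsilon_jy_j,\qquad \sum_jy_jy_j^T=I,\qquad\|y_j\|_2\le\delta.$$

Moreover, $E=\{|Y_1|\ge\vartheta\}$ with $\vartheta=(1+O(\delta))\theta$. We claim that for every convex Borel set $C\subset\{y:y_1\ge\vartheta\}$,

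$$|\mathbb P(Y\in C)-\mathbb P(Z\in C)|=O(\delta e^{-\vartheta^2/2})=O(\delta\sqrt L\,\Psi(\theta)). \tag{3}$$

Since $\vartheta^4\delta=O(1)$, we have

$$\Lambda:=\mathbb Ee^{\vartheta Y_1}=\prod_j\cosh(\vartheta y_{j1})=(1+O(\delta))e^{\vartheta^2/2}.$$

Under the measure $\mathbb P'$ with density $e^{\vartheta Y_1}/\Lambda$, the signs are independent with means $\tanh(\vartheta y_{j1})$. Hence $Y$ has mean $(\vartheta,0,\dots,0)^T+O(\delta)$ and covariance $I+O(\delta)$, and the centred third moments of its summands add up to $O(\delta)$. By Lemma 2.2(iii), its law is within $O(\delta)$, on convex sets, of the law of $Z'=Z+(\vartheta,0,\dots,0)^T$.

The function $g(y)=e^{-\vartheta(y_1-\vartheta)}1_C(y)$ takes values in $[0,1]$ and has convex superlevel sets. Thus $\mathbb E'g(Y)=\mathbb Eg(Z')+O(\delta)$. Now (3) follows from

$$\mathbb P(Y\in C)=\Lambda e^{-\vartheta^2}\mathbb E'g(Y),\qquad\mathbb P(Z\in C)=e^{-\vartheta^2/2}\mathbb Eg(Z').$$

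By symmetry, (3) also holds for $-C$.

Half-spaces give (b), since $\Psi(\vartheta)=(1+O(\delta L))\Psi(\theta)$. Their intersections with a hyperplane give (c).

For (d), assume $\|u\|_A=\|w\|_A=1$ and clip both linear factors to $[-L,L]$, at negligible cost. The clipped value of $x$ is $\int_0^L(1_{x>s}-1_{x<-s})\,ds$. So (3) lets us replace $Y$ by $Z$ with error $\lesssim\delta\Psi(\theta)$. The Gaussian expectation equals

$$\Psi(\vartheta)\,u^T\Sigma_iw+2\vartheta\varphi(\vartheta)(u^T\Sigma_if_1)(w^T\Sigma_if_1),$$

and replacing $\Sigma_i$ by $\Sigma$ gives (d). □

**Lemma 2.4** Let $y_1,\dots,y_{d'}\ge0$ be independent, with $d'\sim d$. Suppose $\mathbb P(y_i\ge\theta)=(1+O(\varepsilon))\Psi(\theta)$ uniformly for $1\le\theta\le2\sqrt L$, where $\varepsilon\to0$. Then w.o.p.

$$\#\{i:y_i\ge\theta\}=(1+O(\varepsilon+1/L))\,d'\Psi(\theta)\quad\text{for all }1\le\theta\le\sqrt{(1+\alpha)L}. \tag{4}$$

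With $M=\max y_i$, the variable $\mathcal E=d\Psi(M)$ converges in law to a standard exponential. For fixed $k\ge1$, in probability,

$$M\sim\sqrt{2L},\qquad d\,\Psi(\alpha^{k/2}M+O(1/L))\sim N_k\,\mathcal E^{\alpha^k}. \tag{5}$$

**Proof.** In the range of (4), $d\Psi(\theta)$ exceeds a positive power of $d$. Chernoff's bound on a grid of mesh $L^{-2}$, together with monotonicity, gives (4). Next, $\mathbb P(\mathcal E>x)=(1-(1+o(1))x/d)^{d'}\to e^{-x}$.

The relation $\Psi(\theta)\sim\sqrt{2/\pi}\,e^{-\theta^2/2}/\theta$ gives $M\sim\sqrt{2L}$ and $e^{-M^2/2}\sim\mathcal E\sqrt{\pi L}/d$. Applying the same relation at $\alpha^{k/2}M+O(1/L)$ gives (5). □

## 3. The first iteration of the BCSK algorithm

The method of [6] is recalled in **Algorithm 1**. The maximum runs over all rows of the sketch.

---

**Algorithm 1** The BCSK algorithm

1. Input: $A$, $b$, $\alpha$, $d$, $\ell$, $x_0$.
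2. Output: $x_\ell$.
3. Draw $\mathbf S$ and form $\widetilde A=\mathbf SA$, $\widetilde b=\mathbf Sb$.
4. **for** $k=0,\dots,\ell-1$ **do**
   - (a) $r_k=\widetilde b-\widetilde Ax_k$.
   - (b) $\tau_k=\{i\in[d]:|r_k^{(i)}|^2\ge\alpha\|r_k\|_\infty^2\}$.
   - (c) $x_{k+1}=x_k+\widetilde A_{\tau_k}^\dagger(r_k)_{\tau_k}$.
5. **end for**

---

Our first theorem needs a spread-out initial residual, but only a mild bound on the leverage scores. The regularization in its proof is the one used in ridge leverage score sampling [18].

**Theorem 3.1** Let $\nu=\|b-Ax_0\|_\infty^2/\|b-Ax_0\|_2^2$, and let $1\le p\le n$ be an integer. If $\nu d\le L^{-6}$ and $p+\mu d\le d^{1-\alpha-c}$, then with high probability

$$\|Ax_1-b\|_2^2\le\frac1p\sum_{j>p}\sigma_j^2(A)\,\|x_0-x_\star\|_2^2.$$

In particular, if the hypotheses hold with $p=n$, then $x_1=x_\star$ with high probability.

**Proof.** Let $\lambda=p^{-1}\sum_{j>p}\sigma_j^2(A)$ and $B=(\Sigma+\lambda I)^{-1/2}$, so that $\operatorname{tr}(B\Sigma B)\le2p$. Each $\operatorname{tr}(B\Sigma_iB)$ is a sum of independent terms in $[0,\mu d]$ with total mean at most $2p$. It is therefore at most $4p+L^2\mu d$ w.o.p.

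Fix an $h$ with this property for which Lemma 2.3 holds for the one-column matrix $Ae_0$, whose largest leverage score is $\nu$. Hoeffding's inequality in each coordinate gives, w.o.p.,

$$\|Ba_i\|_2^2\le R:=L^2(4p+L^2\mu d).$$

Put $\theta=\sqrt\alpha(\sqrt{2L}+1)$, and let $\chi_i$ be the indicator that $|a_i^Te_0|\ge\theta$ and $\|Ba_i\|_2^2\le R$. With high probability $\max_i|a_i^Te_0|\le\sqrt{2L}+1$, and then $\tau_0$ contains every $i$ with $\chi_i=1$.

To bound $\mathbb E[\chi_ia_ia_i^T]$ from below, form $a_i'$ by redrawing each sign of $a_i$ independently with probability $L^{-2}$. It has the same law as $a_i$. The difference $(a_i'-a_i)^Te_0$ has variance $O(L^{-2})$ and independent centred summands of size $O(L^{-3})$. By Bernstein's inequality, its modulus is at most one w.o.p.

For every $u$, the variance of $u^Ta_i'$ given the original signs is at least $L^{-2}u^T\Sigma_iu$. Also $\mathbb E(u^Ta_i')^4\le3(u^T\Sigma_iu)^2$. Restricting to $|a_i^Te_0|\ge\theta+1$ and using Cauchy–Schwarz on the exceptional events, we obtain

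$$\mathbb E[\chi_i(a_i^Tu)^2]\ge\big(L^{-2}\,\mathbb P(|a_i^Te_0|\ge\theta+1)-\text{negligible}\big)\,u^T\Sigma_iu\ge\frac td\,u^T\Sigma_iu,$$

where $t=\frac12dL^{-2}\Psi(\theta+1)=d^{1-\alpha-o(1)}$.

Since $\sum_i\Sigma_i=d\Sigma$, the matrix $\sum_i\chi_iBa_ia_i^TB+t\lambda B^2$ has mean at least $tI$. Split its deterministic term into pieces of norm at most $R$. As $t/R\ge d^{c-o(1)}$, Lemma 2.2(i) gives, w.o.p.,

$$\sum_i\chi_ia_ia_i^T+t\lambda I\succeq\frac t2(\Sigma+\lambda I).$$

The error $e_1$ is orthogonal to every row in $\tau_0$. Evaluating both sides at $e_1$ yields $\|Ae_1\|_2^2\le\lambda\|e_1\|_2^2\le\lambda\|e_0\|_2^2$. □

Hadamard preprocessing, used for block Kaczmarz methods in [8], removes the assumptions on $\mu$ and $\nu$.

**Corollary 3.2** Let (1) be any consistent system of full column rank, and suppose $n\le d^{1-\alpha-c}$. Append zero equations until $m$ is a power of two with $m\ge dL^8$. Then Algorithm 1 applied to $HDAx=HDb$ gives $x_1=x_\star$ with high probability.

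**Proof.** Apply Lemma 2.2(iv) to $A$ and to $Ae_0$. For large $d$, the transformed system has $\mu d\le n$ and $\nu d\le L^{-6}$ with high probability. Now use Theorem 3.1 with $p=n$ and with $c/2$ in place of $c$. □

## 4. The termination law of the BCSK algorithm

We next determine the probability of termination. When the stable rank is large, the early iterations hardly move $x_k$, but they remove the largest residuals and so lower the threshold. The main difficulty is to show that removed residuals stay small although the sketch is reused.

We reveal the sketch gradually, in the spirit of [19], and expand the projectors by rank-one updates, as in [7].

**Theorem 4.1** Fix $K\ge1$, and assume that

1. $\mu d\le L^{-6}$;
2. $\rho\ge d^{1-\alpha^{K-1}+c}$, if $K\ge2$;
3. $\mu d\le1/n$, if $K\ge3$.

Then $\|x_{K-1}-x_0\|_2=o(\|x_0-x_\star\|_2)$ with high probability, and

$$\mathbb P(x_K=x_\star)=\exp\!\big(-(n/N_K)^{1/\alpha^K}\big)+o(1). \tag{6}$$

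**Proof.** Fix $h$ as in Lemma 2.3.

*Step 1: an auxiliary process.* Choose a constant $0<\eta\le c/8$ so small that the intervals

$$J_k=[1-\eta,1+\eta]\cdot\sqrt{2\alpha^{k+1}L},\qquad0\le k<K,$$

are disjoint and lie below $\sqrt{(1+\alpha)L}$. Fix distinct indices $i_0,\dots,i_{K-1}$, called pilots. Starting from $e_0$, stage $k$ does the following.

- It accepts row $i_k$, and takes as $\theta_k$ the point of $J_k$ nearest to $\sqrt\alpha|a_{i_k}^Te_k|$.
- It tests in turn each non-pilot row not yet accepted, and accepts it if $|a_i^Te_k|\ge\theta_k$.
- It sets $e_{k+1}=Q_ke_k$, where $Q_k$ projects onto the orthogonal complement of the rows accepted in this stage.

In Steps 1–4, $e_k$ refers to this process. At intermediate times, $Q_k$ uses the rows accepted so far in stage $k$. It equals $I$ before that stage begins.

The *past* consists of the test outcomes and the accepted rows. Given the past, an unaccepted row has its original law conditioned on failing its earlier tests. While $\|e_j\|_A\le2$ for all earlier $j$, this conditioning event has probability $1-o(1)$. Hence Lemma 2.3(a) applies to vectors and matrices determined by the past. We use polynomially many such estimates and stop the process if one fails. This happens with negligible probability.

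*Step 2: the error moves little.* This step and the next are void for $K=1$. Put $t=d^{1-\alpha^{K-1}+4\eta}$ and $\xi=d^{-c/4}$, so that $t/\rho\le\xi^2$.

We use induction on the stage $k\le K-2$, knowing that $\|e_k\|_A=1+o(1)$. Then $\Psi(\theta_k/\|e_k\|_A)\le t/d$. By Lemma 2.3(b), each test succeeds with conditional probability at most $2t/d$, so w.o.p. at most $3t$ rows are accepted in this stage.

Accepting $a=a_i$ changes $Q=Q_k$ by

$$Q\longmapsto Q-\frac{Qaa^TQ}{a^TQa},\qquad a^TQa\ge(1-\delta)(\rho-3t)-L^2\sqrt\rho\ge\frac\rho2. \tag{7}$$

This increases $\|(I-Q)e_0\|_2^2$ by $(a^TQe_0)^2/a^TQa$, which is at most $8L^2/\rho$ while $\|(I-Q)e_0\|_2\le1$. Therefore $\|(I-Q_k)e_0\|_2\lesssim\xi$ at all times. By telescoping, every product $W$ of boundedly many of these projectors satisfies

$$\|We_0-e_0\|_2\lesssim\xi. \tag{8}$$

This closes the induction. By Lemma 2.3(a), for $k\le K-1$,

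$$|a_i^T(e_k-e_0)|\le1/L\quad\text{if row $i$ is not accepted before stage $k$.} \tag{9}$$

*Step 3: removed residuals stay small.* We claim that w.o.p., for $k\le K-1$,

$$|a_i^Te_k|\le1/L\quad\text{if row $i$ is accepted before stage $k$.} \tag{10}$$

For $K=2$ the left side is zero, so let $K\ge3$.

A *word* is a product of the letters $\Sigma,Q_0,\dots,Q_{K-2}$. We use only words of length at most $(\lceil1/c\rceil+2)K$, and write $W(s)$ for the value of $W$ at time $s$. A word without $\Sigma$ satisfies (8). A word containing $\Sigma$ satisfies $\|We_0\|_2\le2$, because $\|\Sigma v\|_2\le\|v\|_A$. In both cases $\|We_0\|_A\le2$.

Suppose row $i$ is accepted at time $s_i$, before the last stage. Define

$$Z_W(s)=a_i^TW(s)e_0,\qquad R_l=\max\{|Z_W(s)|:\ s\ge s_i,\ W\text{ has length at most }l\}.$$

Since $\|a_i\|_2^2\le2\rho$ and $|a_i^Te_0|\le L$, we have the crude bound $R_l\lesssim\sqrt d$.

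When a row $a$ is accepted at time $s$ in stage $k\le K-2$, substitute (7) for each occurrence of $Q_k$ in $W$. Then $Z_W(s)-Z_W(s-1)$ is a sum of boundedly many terms

$$\pm(a_i^TUa)\,\frac{(a^TB_1a)\cdots(a^TB_ra)}{(a^TQ_ka)^{r+1}}\,(a^TVe_0),\qquad r\ge0. \tag{11}$$

Here $U$ is a prefix of $W$, $V$ is a suffix overlapping it in at most one letter, and the $B_j$ are subwords. All are evaluated at time $s-1$. By Lemma 2.3(a), the fraction equals $(\omega+O(L^2\rho^{-1/2}))/\rho$, where $\omega=O(1)$ is determined by the past.

At time $s_i$ we have $a=a_i$ and $|Z_W(s_i-1)|\le2L$. So (11) gives $|Z_W(s_i)|\lesssim1$.

At later times, $u=U^Ta_i$ and $w=Ve_0$ are determined by the past, with $\|u\|_A\le\sqrt{2\rho}$ and $\|w\|_A\le2$. Each term (11) is $\lesssim\rho^{-1/2}$, so the pilots contribute $\lesssim\xi$. Replacing the fraction by $\omega/\rho$ costs $\lesssim1/\rho$ per accepted row, and $\lesssim\xi^2$ in total. It remains to sum, over the tests,

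$$X_s=\frac\omega\rho(a^Tu)(a^Tw)\,1\{a\text{ is accepted}\}.$$

After a truncation of negligible effect, $|X_s|\lesssim\rho^{-1/2}$ and the conditional variances add up to $\lesssim t/\rho$. By Freedman's inequality, w.o.p. all partial sums of $X_s-\mathbb E[X_s\mid\text{past}]$ are $\lesssim\xi$.

To bound the conditional mean, let $E_j=\{|a^Te_j|\ge\theta_j\}$. Outside a negligible event, $|a^T(e_{j+1}-e_j)|\le1\le\theta_j-\theta_{j+1}$ for $j<k$, and so $E_0\subset\dots\subset E_k$. There, the event of failing the earlier tests and passing this one has indicator $1_{E_k}-1_{E_{k-1}}$. Terms with index $-1$ are omitted. Two applications of Lemma 2.3(d) give

$$|\mathbb E[X_s\mid\text{past}]|\lesssim\frac t{d\rho}\big(|\langle u,w\rangle_A|+|\langle u,e_k\rangle_A|+|\langle u,e_{k-1}\rangle_A|+\delta\sqrt\rho\big).$$

Assumption 3 and $\rho\le n$ give $\delta\sqrt\rho\le L$. The inner products are again values of words:

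$$\langle u,w\rangle_A=Z_{U\Sigma V}(s-1),\qquad\langle u,e_j\rangle_A=Z_{U\Sigma Q_{j-1}\cdots Q_0}(s-1).$$

If $W$ has length at most $l$, these words have length at most $l+K$. Summing over at most $Kd$ tests, we get

$$|Z_W(s)-Z_W(s_i)|\lesssim\xi+\xi^2R_{l+K}. \tag{12}$$

Hence $R_l\lesssim1+\xi^2R_{l+K}$. Iterating $\lceil1/c\rceil$ times and then using the crude bound gives $R_{2K}\lesssim1$.

Now take $W=Q_{K-2}\cdots Q_0$. Then $Z_W(s_i)=0$, since the current projector annihilates $a_i$ and the later ones equal $I$. At the end of stage $k-1$ we have $Z_W=a_i^Te_k$. Thus (12) proves (10).

*Step 4: the last stage.* Let $T$ be the number of rows accepted in stage $K-1$. While these rows fail to span $\mathbb R^n$, choose $u\ne0$ orthogonal to them. By Lemma 2.3(c), the next tested row is accepted without raising the rank with conditional probability $O(\Psi(\theta_{K-1})/L)$. Since $d\Psi(\theta_{K-1})$ exceeds a positive power of $d$, there is a constant $C$ such that w.o.p.

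$$T\ge n+Cd\Psi(\theta_{K-1})/L\quad\Longrightarrow\quad e_K=0. \tag{13}$$

Conversely, consider the span of $e_{K-1}$ and the rows accepted so far in this stage. By Lemma 2.3(e), w.o.p. no new row lies in this span while its codimension is at least $L^2$. If $T\le n-L^2$, then $e_{K-1}$ and the $T$ rows are therefore linearly independent. So

$$T\le n-L^2\quad\Longrightarrow\quad e_K\ne0. \tag{14}$$

*Step 5: return to Algorithm 1.* There are at most $d^K$ lists of pilots, so w.o.p. the preceding conclusions hold for all lists at once.

Apply Lemma 2.4 to $y_i=|a_i^Te_0|$, with $\varepsilon=1/L$. Across an interval of length $1/L$ in $\bigcup J_k$, the function $\Psi$ changes by a factor $1+\Omega(L^{-1/2})$. By (4), every such interval contains some $y_i$.

Now let $e_k,\tau_k$ belong to Algorithm 1, and put $\theta_k=\sqrt\alpha\max_i|a_i^Te_k|$. We show by induction on $k<K$ that $\tau_0,\dots,\tau_k$ are disjoint, that $\theta_k=\alpha^{(k+1)/2}M+O(1/L)$, and that

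$$\{i:y_i\ge\theta_k+1/L\}\subset\tau_0\cup\dots\cup\tau_k\subset\{i:y_i\ge\theta_k-1/L\}. \tag{15}$$

This is clear for $k=0$. Suppose it holds below $k$. For $j<k$, take as pilot $i_j$ a row of maximal residual at iteration $j$. Choose the other pilots outside the earlier blocks, which have $o(d)$ rows. Since $\theta_j\in J_j$, the auxiliary process reproduces the first $k$ iterations, so (9) and (10) apply to $e_k$.

By (15) at $k-1$, every unused row has $y_i<\theta_{k-1}+1/L$, and some unused row has $y_i\in[\theta_{k-1}-3/L,\theta_{k-1}-2/L]$. Thus the largest residual at iteration $k$ is $\theta_{k-1}+O(1/L)$. This gives the formula for $\theta_k$. Then (10) gives disjointness and (9) gives (15).

The whole run therefore coincides with an auxiliary process. The first assertion follows from (8), since $\|e_0\|_2\ge1$. By (4), (5) and (15), in probability,

$$T\sim d\Psi(\theta_{K-1})\sim N_K\mathcal E^{\alpha^K}.$$

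Fix $\zeta\in(0,1)$. By (13) and (14), with high probability $x_K=x_\star$ if $N_K\mathcal E^{\alpha^K}\ge(1+\zeta)n$, and $x_K\ne x_\star$ if $N_K\mathcal E^{\alpha^K}\le(1-\zeta)n$. The distribution function of $\mathcal E$ converges uniformly to $1-e^{-x}$. Letting $\zeta\to0$ proves (6). □

**Remark 4.2** Suppose $d=n^{\gamma+o(1)}$ with $\gamma>1$, $\rho=n^{1-o(1)}$ and $\mu\le1/(nd)$. If $\log(1-1/\gamma)/\log\alpha$ is not an integer, let $K$ be its ceiling. Then $1-\alpha^{K-1}<1/\gamma<1-\alpha^K$, so with high probability the algorithm terminates at exactly iteration $K$, however small $\sigma_{\min}(A)$ is.

## 5. Sharpness and examples

By Theorem 4.1, one iteration suffices for every spectrum when $n=o(N_1)$ and the leverage scores are small. We now show that allowing any fixed number of iterations does not enlarge this range. In particular, assumption 2 cannot be omitted.

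**Theorem 5.1** Suppose $n/N_1\to\infty$, and fix $\ell$. There are systems (1) with $\mu\le d^{-3}$ for which, starting from $x_0=0$, with high probability

$$\|x_\ell-x_\star\|_2\ge(1-1/d)\|x_0-x_\star\|_2.$$

**Proof.** *Step 1: a limiting iteration.* Let $u_1,\dots,u_n$ be the coordinate vectors. Take $x_\star=-u_n$ and $A=UD_\varepsilon$, where $U$ has orthonormal columns and $D_\varepsilon=\operatorname{diag}(\varepsilon,\dots,\varepsilon^n)$. Stacking many scaled copies of $I_n$ in $U$ makes $\mu$ arbitrarily small. For fixed $d$ and $\mu\to0$, the central limit theorem shows that $\sqrt d\,\mathbf SU$ converges in law to a standard Gaussian matrix $G$, with rows $g_i^T$. Almost surely, all square submatrices of $G$ are invertible.

Put $z_k=\varepsilon^{-n}D_\varepsilon e_k$. Then $z_0=u_n$, and $z_k$ has the same last coordinate as $e_k$. An iteration subtracts from $z_k$ the vector $\Delta$ that minimizes $\sum_j\varepsilon^{-2j}\Delta_j^2$ among those cancelling the residuals in $\tau_k$.

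If $t_k=|\tau_k|<n$, comparison with the solution supported on the first $t_k$ coordinates gives $\Delta_j=O(\varepsilon)$ for $j>t_k$. The limiting iteration, as $\mu,\varepsilon\to0$, is therefore

$$z_{k+1}\in z_k+\operatorname{span}(u_1,\dots,u_{t_k}),\qquad G_{\tau_k}z_{k+1}=0. \tag{16}$$

It keeps the last coordinate equal to one.

We will show that, with high probability, the first $\ell$ steps of (16) have $t_k<n$ and no residual exactly at the threshold. On this event the run depends continuously on the sketched matrix and on $\varepsilon$. The theorem then follows by taking $\mu$ and $\varepsilon$ small enough for each $d$.

*Step 2: the block sizes.* Write $N=N_1$, $v_k=z_k/\|z_k\|_2$ and $\theta_k=\sqrt\alpha\|Gv_k\|_\infty$. At step $k$, a row is *old* if it lies in an earlier block, and *new* otherwise. With $O_P$ and $o_P$ denoting orders in probability, we prove the following by induction.

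- (A) $|v_k^Tv_j|=O_P(N^{-1/2})$ for $j<k$.
- (B) With high probability all old rows have $|g_i^Tv_k|\le\sqrt{(2-\alpha)L}$. Only $o_P(N)$ of them have $|g_i^Tv_k|\ge\sqrt{\alpha L}$.
- (C) $\theta_k\sim\sqrt{2\alpha L}$ in probability, and both $t_k/N$ and $N/t_k$ are $O_P(1)$.

For $k=0$, (A) and (B) are void. Assume (A) and (B) at $k$, and (C) below $k$.

Given the earlier blocks and their rows, the new rows are independent Gaussians conditioned on $|g^Tv_j|<\theta_j$ for all $j<k$. By (A), this event has probability $1-o(1)$ even given $g^Tv_k$, uniformly for $|g^Tv_k|\le L$. Hence Lemma 2.4 applies to the residuals of the new rows.

Their maximum is $(1+o_P(1))\sqrt{2L}$, which by (B) exceeds all old residuals. They have a joint density, so almost surely there is no tie at the threshold. The number $q$ of new rows in $\tau_k$ satisfies $q\sim N\mathcal E^\alpha$, and (B) gives $t_k\sim q$. This proves (C) at $k$, and so $t_k<n$ with high probability.

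*Step 3: the next direction.* Condition also on the residuals $Gv_k$. Let $H$ be the subspace of $\operatorname{span}(z_k,u_1,\dots,u_{t_k})$ annihilated by the old rows in $\tau_k$. It has dimension $q+1$. Set

$$H_1=H\cap\{v_0,\dots,v_k\}^\perp,\qquad H_0=H\cap H_1^\perp.$$

Since $v_0=u_n$, we have $H_1\subset\operatorname{span}(u_1,\dots,u_{t_k})$ and $1\le\dim H_0\le k+1$.

Let $B$ and $\Gamma$ represent the $q$ new rows of $\tau_k$ in orthonormal bases of $H_0$ and $H_1$. The conditioning on these rows involves only $v_0,\dots,v_k$. So $\Gamma$ is standard Gaussian and independent of $B$. Write $v_{k+1}=\beta+\gamma$ with $\beta\in H_0$ and $\gamma\in H_1$. By (16), $(\beta,\gamma)$ spans the kernel of $[B\ \Gamma]$.

For a unit vector $y\in H_0$, the entries of $By$ are independent. Each is within $o(1)$, in total variation, of a normal variable with second moment at least one, because $|g_i^Tv_k|\ge1$. By the Paley–Zygmund inequality, each has modulus at least $1/2$ with probability at least $1/6$. As $\dim H_0$ is bounded, the Vapnik–Chervonenkis inequality shows that with high probability at least $q/7$ entries are this large, for all $y$ simultaneously. Thus $\sigma_{\min}^2(B)\ge q/28$.

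Multiply $[B\ \Gamma]$ on the left by an independent uniformly random orthogonal matrix. This preserves the kernel, and makes the range of $B$ uniform and independent of $\Gamma$. We may then write $B=B'C$, with $B'$ standard Gaussian and independent of $\Gamma$, and

$$\|C^{-1}\|_2\le\|B'\|_2/\sigma_{\min}(B)=O_P(1).$$

The vector $(C\beta,\gamma)$ spans the kernel of the Gaussian matrix $[B'\ \Gamma]$, which is a uniformly random line in $\mathbb R^{q+1}$. Hence $\|\beta\|_2=O_P(N^{-1/2})$, and $\gamma$ spans a uniformly random line in $H_1$. This proves (A) at $k+1$.

For (B), the rows of $\tau_k$ have zero residual, and the other old rows are fixed by the conditioning. Chi-square tail bounds give, with high probability,

$$g_{in}^2+\sum_{j\le s}g_{ij}^2\le(1+o(1))s\qquad\text{for all }i\text{ and }L^2\le s<n.$$

The vector $\beta$ is supported on the first $\max_{j\le k}t_j=O_P(N)$ coordinates and the last one. So $\max_i|g_i^T\beta|=O_P(1)$. Since $\dim H_1\sim t_k$, the spherical cap bound gives, for each of the other old rows,

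$$\mathbb P(|g_i^T\gamma|\ge x)\le2e^{-(1-o(1))x^2/2}.$$

There are $O_P(N)$ such rows, and $N=O(d^{1-\alpha})$. A union bound gives the first part of (B) at $k+1$, and Markov's inequality gives the second. □

**Example 5.2** Without preprocessing, some assumption on the leverage scores is also needed. Let $A$ consist of zero rows and the block diagonal matrix with blocks $\begin{pmatrix}1&0\\1&1\end{pmatrix}$ and $I_{n-2}$. Its condition number is below $3$. Take $e_0=(1,-1,0,\dots,0)^T$.

With probability at least $1-2n/d$, neither row of the first block shares its sketch row with another nonzero row. The algorithm then alternates between these two equations, and $e_{k+2}=e_k/2$. It never terminates.

## 6. Conclusion

For matrices with small leverage scores, the BCSK algorithm has a threshold at $n\asymp N_1$, that is, at $d\asymp n^{1/(1-\alpha)}\sqrt{\log n}$. Sketches of larger order give the exact solution in one iteration for every spectrum, while sketches of smaller order admit no bounded iteration count. Under the stable rank and leverage bounds of Theorem 4.1, $K$ iterations move the threshold to $N_K$.

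These results are asymptotic, and their hypotheses do not cover the small test matrices of [6]. They count iterations, and the terminating iteration still solves a system of at least $n$ sketched equations. The exceptional exponents in Remark 4.2, and the growth of the worst-case iteration count below the threshold, remain open.
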